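# How Many Particles Do You Need?

Claude

*Autonomous unpublished manuscript*

## A Sharp Threshold for Consensus-Based Optimization to Descend in High Dimensions

**Abstract.** Riedl, Klock, Geldhauser and Fornasier interpret consensus-based optimization (CBO) with weak anisotropic noise as a perturbed gradient descent, in which $N$ particles contribute an error of order $N^{-1/2}$. We determine how large $N$ must be in dimension $d$ before descent becomes possible. Let $p$ be the positive root of $\mathbb E|1-\lambda\Delta t+\sigma\sqrt{\Delta t}\,\xi|^p=1$, where $\xi$ is standard Gaussian. For every objective and every choice of weights, the consensus point freezes in all but about $N^{1/p}$ coordinates. If $N\le d^{p-\varepsilon}$ and the direction to the minimizer is spread over the coordinates, the swarm covers a vanishing fraction of the distance, even in $\exp(d^c)$ iterations. The exponent is sharp: with $d^{p+\varepsilon}$ particles, unmodified CBO follows the line of gradient descent for a constant fraction of the distance on a convex quadratic, and almost all the way on a smooth unimodal function. In the regime where CBO is compared with gradient descent, $p\sim e/(\sigma^2\Delta t)$. A version of the lower bound is uniform in the step size and rules out dimension-free particle numbers for separable objectives under weak noise.

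## 1 Introduction

Derivative-free particle methods are increasingly applied to problems with many variables. Among them, consensus-based optimization [18] stands out for its global convergence theory [1, 7, 8]. Its anisotropic version [4] was designed for high dimensions, and its mean-field limit converges at a rate independent of the dimension.

Riedl, Klock, Geldhauser and Fornasier [20] relate this method to gradient descent (GD). They show that the consensus point performs gradient steps of size $\tau$ up to a perturbation. Apart from a term of order $\tau$, which they conjecture to be removable, their bound on the perturbation is small when the drift is strong, the noise is weak, and the weight parameter and the swarm are large. They also observe numerically that weaker noise calls for more particles.

In this work we ask how far this picture can be improved in high dimensions. We allow the most favorable objective and the most favorable weights, and determine the number of particles at which progress first becomes possible.

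**Contributions.** The threshold is $d^{p+o(1)}$, where $p>3$ is the tail exponent of the multiplicative noise.

- Below the threshold, CBO fails on every objective whose minimizer lies in a delocalized direction (Theorem 3.1 and Corollary 3.2).
- Above it, we construct smooth objectives on which CBO moves along the path of GD (Theorem 3.3).
- Below the threshold, the perturbation in [20] is as large as the gradient step, already for a squared distance (Corollary 3.4).

The exponent $p$ diverges as the noise vanishes, so no fixed polynomial number of particles suffices throughout the regime of [20]. That the threshold is polynomial at all is due to heavy tails. Isotropic noise of the same strength requires exponentially many particles (Proposition 3.5). To our knowledge, the literature contains no previous sharp threshold of this kind for CBO.

**Organization.** Section 2 describes the dynamics, and Section 3 states the results. Section 4 compares them with earlier work. Sections 5 and 6 prove the lower bound and its sharpness, and Section 7 concludes. Appendix A states the standard inequalities (F1)–(F5) that we use.

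**Notation.** Particles are indexed by $i,l$, coordinates by $j$, and time steps by $k,\ell$. We write $\odot$ for the coordinatewise product, $\mathbf 1=(1,\dots,1)$, and $\bar x=d^{-1}\sum_jx_j$. The letter $\xi$ denotes a standard Gaussian variable. Unnumbered constants $C,c>0$ may change from line to line.

## 2 Characterization of the class of dynamics

Let $N\ge2$, and let $\xi^i_k$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal F_k$ be generated by those with time index at most $k$. Given $\lambda,\sigma,\Delta t>0$, anisotropic CBO is the iteration

$$X^i_{k+1}=X^i_k-\lambda\Delta t\,(X^i_k-x_k)+\sigma\sqrt{\Delta t}\;\xi^i_{k+1}\odot(X^i_k-x_k),\qquad x_k=\sum_{i=1}^Nw^i_kX^i_k.\tag{1}$$

We call $x_k$ the consensus point. For an objective $\mathcal E$ and a parameter $\alpha>0$, the standard weights are the Gibbs weights

$$w^i_k=\frac{\exp(-\alpha\mathcal E(X^i_k))}{\sum_l\exp(-\alpha\mathcal E(X^l_k))}.\tag{2}$$

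With these weights, $(x_k)_{k\ge1}$ is the CBO scheme of [20]. We abbreviate

$$\theta=\lambda\Delta t,\qquad a=1-\theta,\qquad s=\sigma\sqrt{\Delta t}.\tag{3}$$

**Assumption 1.** Throughout, we assume the following.

- **A1.** $\theta\le1$ and $a^2+2s^2<1$.
- **A2.** $X^i_0=m+r\xi^i_0$ for some $m\in\mathbb R^d$ and $r>0$.
- **A3.** Each $w_k$ is an $\mathcal F_k$-measurable probability vector.

The second inequality in A1 reads $\sigma^2<\lambda(1-\lambda\Delta t/2)$. It contains the regime $\lambda\approx1/\Delta t$, $\sigma\sqrt{\Delta t}\ll1$, in which the error bound of [20] is small. For small steps it covers half of the classical range $\sigma^2<2\lambda$.

Assumption A2 is the initialization used in the experiments of [20]. The proof of Theorem 3.1 is unchanged if an odd 1-Lipschitz function is applied to each coordinate of $\xi^i_0$. This covers the uniform distribution on a cube.

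Assumption A3 makes no reference to an objective. It includes (2) for every $\mathcal E$ and every adaptive schedule of $\alpha$.

**Definition 2.1 (Tail exponent).** Let $M(\beta)=\mathbb E|a+s\xi|^\beta$. The tail exponent is the unique $p>0$ with

$$M(p)=1.\tag{4}$$

The function $\log M$ is strictly convex, vanishes at $0$, is negative at $2$, and tends to infinity. Hence $p$ is well defined, $M<1$ on $(0,p)$, and $\mu:=M'(p)>0$.

**Remark 2.2.** By (F2) and A1,

$$p\ \ge\ p_0:=1+\frac{1-a^2}{s^2}=1+\frac{2\lambda-\lambda^2\Delta t}{\sigma^2}\ >\ 3.\tag{5}$$

If $\lambda=1/\Delta t$, Stirling's formula gives $p\sim e/s^2$ as $s\to0$. For example, $\lambda=1/\Delta t$ and $s^2=0.1$ give $26<p<28$.

## 3 Consensus-based optimization and the main results

The first result is nonasymptotic. The number of coordinates that escape freezing does not depend on the dimension and grows only polylogarithmically with time.

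**Theorem 3.1 (CBO freezes in all but about $N^{1/p}$ coordinates).** *Let $\beta>2$ and $\gamma\in(0,1]$ satisfy*

$$\max\{a^2+2s^2,\ M(\beta)\}\le1-\gamma\theta.\tag{6}$$

*There are $C,c>0$, depending only on $\beta$ and $\gamma$, with the following property. Fix $K\ge2$, $\delta\in(0,1/2)$ and $u\in\mathbb R^d$, and put*

$$H=(N/\delta)^{1/\beta},\qquad n_*=C\min\{H/\sqrt\theta,\ H^2\}\,\log^2(NK/\delta).$$

*With probability at least $1-\delta$, there is a set $J$ of at most $n_*$ coordinates such that, for all $0\le k\le k'\le K$ and all $i$,*

$$\|P(x_{k'}-x_k)\|_2\le Cr\sqrt d\,e^{-c\theta k},\tag{7}$$

$$|\langle u,P(X^i_k-m)\rangle|\le r\|u\|_\infty\sqrt{d\,n_*}.\tag{8}$$

*Here $P$ is the projection that sets the coordinates in $J$ to zero.*

For fixed $\lambda,\sigma,\Delta t$, every $\beta\in(2,p)$ satisfies (6) with some $\gamma$. This leads to the lower bound.

**Corollary 3.2 (No progress below the threshold).** *Fix $\lambda,\sigma,\Delta t$ and $\varepsilon>0$. There is $c>0$ such that the following holds for large $d$. Let $x^*\in\mathbb R^d$ satisfy*

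$$\max\{r,\|x^*-m\|_\infty\}\le d^{\,c-1/2}\|x^*-m\|_2.$$

*(a) If $N\le d^{p-\varepsilon}$, then with probability at least $1-d^{-c}$, every point $x$ in the convex hull of $\{X^i_k: i\le N,\ k\le\exp(d^c)\}$ satisfies*

$$\|x-x^*\|_2\ge(1-d^{-c})\|m-x^*\|_2.\tag{9}$$

*(b) If $N\le d^{p_0/2-\varepsilon}$, with $p_0$ as in (5), the same holds when the algorithm is run with any smaller step size, which may depend on $d$.*

The condition on $x^*$ holds, for example, if $x^*=m+r\mathbf 1$ or if $x^*$ is a typical independent sample from the initial distribution. The failure is therefore not caused by a distant initialization.

To show sharpness, let $h:\mathbb R\to[0,\infty)$ be even and strictly increasing on $[0,\infty)$, with a Lipschitz derivative and with $h(0)=0$, $h(1)=1$. Consider

$$\mathcal E(x)=h(\bar x-1)+\frac{\|x-\mathbf 1\|_2^2}{(d\log d)^2}.\tag{10}$$

This function has a Lipschitz gradient and quadratic growth, so it satisfies the assumptions of [20]. Its only critical point is the minimizer $x^*=\mathbf 1$. GD started at $0$ stays on the line $\mathbb R\mathbf 1$.

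**Theorem 3.3 (The exponent is sharp).** *Fix $\lambda,\sigma,\Delta t$ and $\varepsilon>0$. There is $\eta>0$ such that the following holds for every $h$ as above. Run (1)–(2) on (10) with*

$$m=0,\qquad r=1,\qquad N=\lceil d^{p+\varepsilon}\rceil,\qquad \alpha=(p-1+\eta)\log d,\qquad K=\lceil\mu^{-1}\log d\rceil.$$

*Then, with probability tending to one as $d\to\infty$,*

$$\max_{k\le K}\|x_k-\bar x_k\mathbf 1\|_\infty=o(1),\qquad \|x_K-x^*\|_\infty\le h^{-1}\Big(\frac{p-1}{p-1+\eta}\Big)+o(1),$$

*where $h^{-1}$ is the inverse of $h$ on $[0,1]$.*

For $h(y)=y^2$, the objective is a strongly convex quadratic. With $d^{p+\varepsilon}$ particles, CBO covers a constant fraction of the distance to the minimizer in $O(\log d)$ steps, along the line of GD. With $d^{p-\varepsilon}$ particles and the same initial law, it covers a vanishing fraction in $\exp(d^c)$ steps, however $\alpha$ is chosen.

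Since $\eta$ does not depend on $h$, the transition can be made almost complete. For $h(y)=(1+w^2)y^2/(y^2+w^2)$, the limiting error bound in Theorem 3.3 tends to zero as $w\to0$.

We next state the consequence for the comparison with GD.

**Corollary 3.4 (The perturbation is as large as the gradient step).** *Fix $\lambda,\sigma,\Delta t$ and $\varepsilon>0$, and let $N\le d^{p-\varepsilon}$. Let $\mathcal E(x)=\frac12\|x-x^*\|_2^2$ with $x^*=d^{-1/2}\mathbf 1$, and let $m=0$, $r=d^{-1/2}$. For $\tau>0$, define $g_k$ by*

$$x_k=x_{k-1}-\tau\nabla\mathcal E(x_{k-1})+g_k.$$

*There are $C,c>0$, independent of $d$, $\tau$ and the weights, such that for large $d$, with probability at least $1-d^{-c}$,*

$$\|g_k\|_2\ge(1-d^{-c})\tau-Ce^{-ck}\qquad\text{for all }1\le k\le\exp(d^c).$$

Finally, the polynomial threshold is specific to anisotropic noise.

**Proposition 3.5 (Isotropic noise).** *Replace the noise term in (1) by $s\,d^{-1/2}\|X^i_k-x_k\|_2\,\xi^i_{k+1}$, which has the same mean square. There are $C,c>0$, depending only on $a$ and $s$, such that $\log N\le cd$ implies*

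$$\mathbb E\sup_{k\ge0}\max_i|\langle u,X^i_k-m\rangle|\le Cr\sqrt{\log N}\qquad\text{for every unit vector }u.$$

On (10), the isotropic method therefore needs $e^{\Omega(d)}$ particles to achieve what the anisotropic method achieves with $d^{p+\varepsilon}$.

## 4 Earlier guarantees leave the number of particles open

We recall the closest results. None of them is used in the proofs.

**The comparison with gradient descent.** For smooth objectives, small $\tau$ and $\alpha\gtrsim\tau^{-1}d\log d$, Theorem 3.1 of [20] bounds the perturbation, with high probability, by

$$\|g_k\|_2=O\big(|\lambda-1/\Delta t|+\sigma\sqrt{\Delta t}+\sqrt{\tau/\alpha}+N^{-1/2}\big)+O(\tau).\tag{11}$$

The proof passes from CBO to consensus hopping, which samples from a Gaussian of fixed width, and from there to a proximal step. The second link is now understood sharply [5], and consensus hopping has its own convergence theory [9]. Our obstruction concerns the first link, because CBO does not maintain its sampling width.

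In Corollary 3.4, the regularity constants of the objective and the moments of the initial law are bounded uniformly in $d$. Fix $\tau$, and take $\lambda=1/\Delta t$ and $N=\alpha=d^2$. The first group of terms in (11) then tends to $\sigma\sqrt{\Delta t}$, which can be arbitrarily small, while $\|g_k\|_2\ge\tau/2$ for large fixed $k$. Hence the term $O(\tau)$ cannot be removed if the hidden constants are to depend only on those regularity constants and moments. The constants in the proof of [20] also depend on $d$ and $\alpha$.

**Global convergence and separability.** The finite-particle guarantees in [1, 8] involve constants that are exponential in the problem data. Bonandin, Riedl and Veneruso [2] show that, for additively separable objectives, the required $\alpha$ is governed by the dimension of the components. Their result has been read as giving a particle number independent of $d$ and a total cost linear in $d$; see [6, Section 2.1].

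For $\sigma^2<\lambda$, Corollary 3.2(b) excludes this reading. On $\|x-\mathbf 1\|_2^2$ with standard Gaussian initialization, $d^{3/2}$ particles make no progress in polynomially many iterations, however small the step size is. This is consistent with the theorem of [2], whose constants depend on the initial law and on the full objective. It shows that this dependence hides a dependence on $d$.

**Collapse and heavy tails.** Consensus formation for finitely many particles is studied in [11, 15], and contraction of pairwise differences is also our starting point. Premature collapse is a known practical problem [9]. For particle swarm optimization, Raß, Schmitt and Wanka [19] describe stagnation in most coordinates when the swarm is small.

Equation (4) is the classical equation of Kesten [16] and Goldie [12] for the tails of random affine recursions. It also governs heavy tails in stochastic gradient descent [14]. The growth of high moments in CBO motivated the truncated noise of [10]. That heavy tails enlarge the convex hull of a random sample is known from the study of random polytopes [13], and this is the geometric effect behind Theorem 3.3. The additional difficulty here is that the selected point feeds back into every particle.

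## 5 Consensus-based optimization freezes below the threshold

We center the swarm at a noiseless particle. Put $m_0=m$, $m_{k+1}=am_k+\theta x_k$, and

$$Y^i_k=X^i_k-m_k,\qquad e_k=x_k-m_k=\sum_iw^i_kY^i_k.$$

Then (1) becomes

$$Y^i_{k+1}=aY^i_k+s\,\xi^i_{k+1}\odot(Y^i_k-e_k),\qquad m_k=m+\theta\sum_{\ell<k}e_\ell.\tag{12}$$

**From contraction to freezing.** The isotropic case shows the mechanism. The diameter of the swarm contracts whatever the weights are, and only a small part of the noise points in any fixed direction.

*Proof of Proposition 3.5.* Let $D_k=\max_{i,l}\|X^i_k-X^l_k\|_2$, so that $\|X^i_k-x_k\|_2\le D_k$. Given $\mathcal F_k$, each distance at time $k+1$ has mean at most $\sqrt{a^2+2s^2}\,D_k$ and is $(D_k/\sqrt d)$-Lipschitz in the noise. By (F1),

$$\mathbb ED_{k+1}\le\Big(\sqrt{a^2+2s^2}+2\sqrt{(\log N)/d}\Big)\mathbb ED_k,\qquad \mathbb ED_0\le Cr\sqrt d.$$

For small $c$, it follows that $\sum_k\mathbb ED_k\le Cr\sqrt d$. Let $S_k=\max_i|\langle u,Y^i_k\rangle|$. The isotropic analogue of (12) gives

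$$\mathbb ES_{k+1}\le a\,\mathbb ES_k+\sqrt{2\log(2N)/d}\;\mathbb ED_k,\qquad\mathbb ES_0\le r\sqrt{2\log(2N)}.$$

Thus $\sum_k\mathbb ES_k\le Cr\sqrt{\log N}$. The claim follows from $|\langle u,X^i_k-m\rangle|\le\sum_{\ell\le k}S_\ell$. ∎

**From isotropic to anisotropic noise.** With anisotropic noise, one coordinate can dominate a distance, and concentration fails. We therefore measure each coordinate on its own scale. The scales shrink geometrically, and are enlarged when the consensus point moves or a particle strays too far, somewhat as in RMSProp. We show that the rescaled swarm stays bounded and that few coordinates receive enough enlargement to offset the shrinking.

From now on in this section, constants depend only on $\beta$ and $\gamma$. Put

$$\kappa=\gamma/(4\beta),\qquad q=e^{-2\kappa\theta},\qquad a_1=a/q,\qquad s_1=s/q.$$

Since $q^{-\beta}(1-\gamma\theta)\le1-\gamma\theta/4$, condition (6) gives

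$$\max\{a_1^2+2s_1^2,\ \mathbb E|a_1+s_1\xi|^\beta\}\le1-\gamma\theta/4,\qquad 2s_1^2\le1-a_1^2\le2\theta.\tag{13}$$

In particular, $a\le q$ and $s^2\le\theta$. Define

$$\nu=\min\{1,\theta H^2\},\quad R=H\sqrt{\theta/\nu},\quad n=C_0R\log(NK/\delta),\quad n_1=\frac{\nu n}{\theta},\quad v=C_0'\,r\sqrt{d/n}.\tag{14}$$

The constants $C_0',C_0\ge1$ are chosen below, with $C_0$ chosen last. We have $R\ge1$, at least one of $\nu$ and $R$ equals $1$, and

$$n\le n_1=C_0\min\{H/\sqrt\theta,H^2\}\log(NK/\delta).$$

We may assume $n_1\le d$, since otherwise $J=\{1,\dots,d\}$ proves the theorem.

We now construct the scales, the exceptional sets $J_k$, and a copy $\widetilde Y$ of the swarm whose noise is switched off in the exceptional coordinates. Start with $J_{-1}=\emptyset$, $\widehat V_{0,j}=v$ and $\widetilde Y^i_0=Y^i_0$. At time $k$, put

$$\hat y^i_{k,j}=\frac{\widetilde Y^i_{k,j}}{\widehat V_{k,j}},\qquad \hat z_k=\sum_iw^i_k\hat y^i_k,\qquad G_{k,j}=\max\Big\{\sqrt{1+\nu\hat z_{k,j}^2},\ R^{-1}\max_i|\hat y^i_{k,j}|\Big\},$$

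$$J_k=J_{k-1}\cup\Big\{j:\sum_{\ell\le k}\log G_{\ell,j}>\kappa(1+\theta k)\Big\}.$$

The weights are always those of the original system. Let $V_{k,j}=G_{k,j}\widehat V_{k,j}$ for $j\notin J_k$, and $V_{k,j}=\widehat V_{k,j}$ for $j\in J_k$. Continue with

$$\widehat V_{k+1,j}=qV_{k,j},\qquad \widetilde Y^i_{k+1,j}=a\widetilde Y^i_{k,j}+1_{\{j\notin J_k\}}\,s\,\xi^i_{k+1,j}(Y^i_{k,j}-e_{k,j}).$$

Thus $\widetilde Y^i_{k,j}=Y^i_{k,j}$ for $j\notin J_{k-1}$. The variables $y^i_{k,j}=\widetilde Y^i_{k,j}/V_{k,j}$ and $z_k=\sum_iw^i_ky^i_k$ satisfy

$$\hat y^i_{k+1,j}=a_1y^i_{k,j}+1_{\{j\notin J_k\}}\,s_1\xi^i_{k+1,j}(y^i_{k,j}-z_{k,j}).\tag{15}$$

The construction also gives

$$V_{k,j}\le v_k:=v\,e^{\kappa(1-\theta k)}\ \text{ for all }j,\qquad |y^i_{k,j}|\le R\ \text{ and }\ |z_{k,j}|\le1\ \text{ for }j\notin J_k.\tag{16}$$

For the last bound, use the first entry of $G_{k,j}$ if $\nu=1$ and the second if $R=1$.

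The following two propositions are proved in Section 5.2.

**Proposition 5.1 (The rescaled swarm stays bounded).** *If $C_0'$ and $C_0$ are large enough, there are decreasing events $\Omega_k\in\mathcal F_k$ with $\mathbb P(\Omega_K^c)\le\delta/3$ such that, on $\Omega_k$ and for all $i$,*

$$\sum_j\min\{|y^i_{k,j}|^2,|y^i_{k,j}|\}\le2n,\qquad\sum_{j\notin J_k}z_{k,j}^2\le2n,\qquad\sum_{j\notin J_k}(y^i_{k,j}-z_{k,j})^2\le2Rn.\tag{17}$$

**Proposition 5.2 (Few coordinates are exceptional).** *We have $\mathbb P(\Omega_K\cap\{|J_K|>Cn_1\log K\})\le\delta/3$.*

We let $\Omega_{-1}$ be the whole probability space.

### 5.1 Proof of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* Take $J=J_K$. On $\Omega_K$, (16) and (17) give

$$\|Pe_k\|_2\le v_k\sqrt{2n}\le Cr\sqrt d\,e^{-\kappa\theta k}.$$

Since $x_{k'}-x_k=e_{k'}-e_k+\theta\sum_{k\le\ell<k'}e_\ell$, this proves (7).

For (8), assume $\|u\|_\infty=1$. Write $\langle u,\widetilde Y^i_k\rangle=\sum_{\ell\le k}a^{k-\ell}\zeta_\ell$, where $\zeta_0=\langle u,Y^i_0\rangle$ and $\zeta_\ell$ is the noise contribution at step $\ell$. The variance of $\zeta_0$ is at most $r^2d\le v^2n$. For $\ell\ge1$, the variable $\zeta_\ell1_{\Omega_{\ell-1}}$ is conditionally centered Gaussian, with variance at most $2\theta v_{\ell-1}^2Rn$ by (16) and (17). Because $a\le e^{-2\kappa\theta}$,

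$$a^{2k}v^2n+2\theta Rn\sum_{\ell=1}^ka^{2(k-\ell)}v_{\ell-1}^2\le Cv_k^2Rn.$$

By (F1), the event $\Omega_K\cap\{|\langle u,\widetilde Y^i_k\rangle|>v_kn\}$ has probability at most $2e^{-cn/R}$. For large $C_0$, these probabilities sum over $i$ and $k$ to at most $\delta/3$.

The first bound in (17) and the Cauchy–Schwarz inequality give $\sum_{j\in J}|y^i_{k,j}|\le\sqrt{2n|J|}+2n$. Since $PY^i_k=P\widetilde Y^i_k$, with probability at least $1-\delta$ we have $|J|\le Cn_1\log K$ and

$$|\langle u,PY^i_k\rangle|\le v_k\big(3n+\sqrt{2n|J|}\big)\le Cr\sqrt{d\,n_1\log K}\;e^{-\kappa\theta k}$$

for all $i$ and $k\le K$. By convexity, the same bound holds with $e_k$ in place of $Y^i_k$. Now (8) follows from $X^i_k-m=Y^i_k+\theta\sum_{\ell<k}e_\ell$, once the constant in $n_*$ is large enough. ∎

*Proof of Corollary 3.2.* Take $u=x^*-m$, $\delta=d^{-c}$ and $K=\lfloor\exp(d^c)\rfloor$.

In case (a), choose $\beta\in(2,p)$ with $\beta>p-\varepsilon$, and use the term $H/\sqrt\theta$ in $n_*$. In case (b), choose $\beta\in(3,p_0)$ with $\beta>p_0-2\varepsilon$, and use the term $H^2$. In this case every smaller step size satisfies

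$$a^2+(\beta-1)s^2\le1-\gamma\theta,\qquad \gamma=\min\{1,(p_0-\beta)\sigma^2/\lambda\},$$

so (6) holds uniformly by (F2).

In both cases $n_*\le d^{1-8c}$ for small $c$ and large $d$. For $x$ in the convex hull, (8) gives

$$\begin{aligned}\|P(x-x^*)\|_2^2&\ge\|Pu\|_2^2-2\langle u,P(x-m)\rangle\\&\ge\|u\|_2^2-n_*\|u\|_\infty^2-2r\|u\|_\infty\sqrt{dn_*}\ \ge\ (1-3d^{-2c})\|u\|_2^2.\end{aligned}$$

This implies (9). ∎

*Proof of Corollary 3.4.* We have $\|g_k\|_2\ge\tau\|P(x_{k-1}-x^*)\|_2-\|P(x_k-x_{k-1})\|_2$. Apply the preceding display to the first term and (7) to the second. ∎

### 5.2 Technical details on the rescaled swarm

We use three test functions that grow at most linearly. For $T\ge1$ and $\epsilon=\gamma/56$, define

$$\phi(y)=\begin{cases}y^2,&|y|\le2T,\\4T|y|-4T^2,&|y|>2T,\end{cases}\qquad\psi(y)=\min\{|y|^\beta,T^{\beta-1}|y|\},$$

$$\Phi(y,\tilde y)=\min\{Q(y,\tilde y),\epsilon T^2\},\qquad Q(y,\tilde y)=(y-\tilde y)^2+\epsilon(y^2+\tilde y^2).$$

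The function $\Phi$ measures pairwise distances, $\psi$ controls the errors caused by truncation, and the convex function $\phi$ transfers bounds to the consensus point. All three are Lipschitz. None increases when its arguments are multiplied by a common factor in $[0,1]$.

**Lemma 5.3 (One step in one coordinate).** *Let $y,\tilde y,z\in\mathbb R$ and $\iota,\tilde\iota\in\{0,1\}$, with $|z|\le1$ unless $\iota=\tilde\iota=0$. For independent standard Gaussians $\xi,\tilde\xi$, put*

$$y'=a_1y+\iota s_1\xi(y-z),\qquad\tilde y'=a_1\tilde y+\tilde\iota s_1\tilde\xi(\tilde y-z).$$

*With constants independent of $T$, and with $c_1\le1$,*

*(a)* $\mathbb E|y'|^\beta\le(1-c\theta)|y|^\beta+C\iota\big(\theta z^2|y|^{\beta-2}+\theta^{\beta/2}|z|^\beta\big)$,

*(b)* $\mathbb E\psi(y')\le(1-c_1\theta)\psi(y)+C_1\theta\phi(z)$,

*(c)* $\phi(y-\tilde y)\le\Phi(y,\tilde y)+C_2T^{2-\beta}\big(\psi(y)+\psi(\tilde y)\big)$,

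*(d)* $\mathbb E\Phi(y',\tilde y')\le a_1^2\Phi(y,\tilde y)+(1+\epsilon)s_1^2\big(\phi(y-z)+\phi(\tilde y-z)\big)+C_2\theta T^{2-\beta}\big(\psi(y)+\psi(\tilde y)\big)$.

*Proof.* (a) Let $f(t)=\mathbb E|a_1y+\sqrt t\,\xi|^\beta$. The heat equation gives

$$0\le f'(t)=\tfrac12\beta(\beta-1)\,\mathbb E|a_1y+\sqrt t\,\xi|^{\beta-2}\le C(|y|^{\beta-2}+t^{\beta/2-1}).$$

For $b\in(0,1]$, we have $\iota s_1^2(y-z)^2\le s_1^2y^2+w$ with $w=\theta(by^2+2\iota z^2/b)$. By (13),

$$\mathbb E|y'|^\beta\le f(s_1^2y^2+w)\le(1-\gamma\theta/4)|y|^\beta+C(w|y|^{\beta-2}+w^{\beta/2}).$$

A sufficiently small $b$ gives (a).

(b) Young's inequality and $\iota|z|^\beta\le\phi(z)$ turn (a) into

$$\mathbb E|y'|^\beta\le(1-c\theta)|y|^\beta+C_1\theta\phi(z).$$

Write $\psi(y)=F(|y|^\beta)$ with $F(t)=\min\{t,T^{\beta-1}t^{1/\beta}\}$. The function $F$ is concave, increasing and 1-Lipschitz, and $F(bt)\le b^{1/\beta}F(t)$ for $b\in[0,1]$. Jensen's inequality gives (b).

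(c), (d) Suppose first that $Q(y,\tilde y)\le\epsilon T^2$. Then (c) is immediate, and $|y|,|\tilde y|\le T$. Hence $\iota(y-z)^2\le\phi(y-z)$, and likewise for $\tilde y$. Now (d) follows from

$$\mathbb EQ(y',\tilde y')=a_1^2Q(y,\tilde y)+(1+\epsilon)s_1^2\big(\iota(y-z)^2+\tilde\iota(\tilde y-z)^2\big).$$

Otherwise $t=\max\{|y|,|\tilde y|\}$ satisfies $t\ge\sqrt{\epsilon/6}\,T$, so that $T^2+Tt\le CT^{2-\beta}\psi(t)$. Then (c) follows from $\phi(y-\tilde y)\le8Tt$, and (d) follows from

$$\Phi(y',\tilde y')\le\epsilon T^2=\Phi(y,\tilde y)\le a_1^2\Phi(y,\tilde y)+2\theta\epsilon T^2.\qquad∎$$

*Proof of Proposition 5.1.* Put $B=4C_1/c_1$, and fix $T$ so large that $2BC_2T^{2-\beta}\le\epsilon$. Add the noiseless particle $\hat y^0_k=y^0_k=0$, for which $\iota=0$. Consider the family of functionals

$$F_k=B^{-1}\sum_j\psi(\hat y^i_{k,j})\quad(1\le i\le N),\qquad F_k=\sum_j\Phi(\hat y^i_{k,j},\hat y^l_{k,j})\quad(0\le i<l\le N).$$

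Let $\Omega_k$ be the event that all of them are at most $n$ at all times up to $k$.

**Consequences of $\Omega_k$.** Lemma 5.3(c) gives $\sum_j\phi(\hat y^i_{k,j}-\hat y^l_{k,j})\le(1+\epsilon)n$. Averaging over $l$ with the weights $w^l_k$ and using convexity, we obtain

$$\sum_j\phi(y^i_{k,j}-z_{k,j})\le\sum_j\phi(\hat y^i_{k,j}-\hat z_{k,j})\le(1+\epsilon)n,\qquad0\le i\le N.\tag{18}$$

The first bound in (17) follows from the pairs containing particle $0$. The second follows from (18) with $i=0$. The third follows from (18), because $t^2\le R\phi(t)$ for $|t|\le2R$.

**Drift.** On $\Omega_k$, apply Lemma 5.3(b) or (d) to (15), sum over $j$, and use (18). For the two types of functional, this bounds $\mathbb E[F_{k+1}\mid\mathcal F_k]$ by

$$(1-c_1\theta)F_k+c_1\theta n/2\qquad\text{and}\qquad a_1^2F_k+\big(2(1+\epsilon)^2s_1^2+\epsilon\theta\big)n,$$

respectively. By (13),

$$2(1+\epsilon)^2s_1^2+\epsilon\theta\le2s_1^2+\gamma\theta/8\le1-a_1^2-\gamma\theta/8\le(1-a_1^2)(1-\gamma/16).$$

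In both cases, there is therefore a deterministic $b\in[0,1-c\theta]$ such that

$$\mathbb E[F_{k+1}\mid\mathcal F_k]\le bF_k+(1-b)(1-\gamma/16)n\qquad\text{on }\Omega_k.\tag{19}$$

Initially $\hat y^i_0=(r/v)\xi^i_0$, where $r/v\le1$ and $d(r/v)^2=n/C_0'^2$. We fix $C_0'$ so large that $\mathbb EF_0\le n/2$ for every functional.

**Fluctuations.** Let $\Delta_0=F_0-\mathbb EF_0$ and $\Delta_\ell=(F_\ell-\mathbb E[F_\ell\mid\mathcal F_{\ell-1}])1_{\Omega_{\ell-1}}$. Iterating (19) gives

$$F_k\le(1-\gamma/16)n+\sum_{\ell\le k}b^{k-\ell}\Delta_\ell\qquad\text{on }\Omega_{k-1}.$$

As a function of the noise at step $\ell$, the variable $\Delta_\ell$ has squared Lipschitz constant at most $Cn$ if $\ell=0$. For $\ell\ge1$, it is at most $C\theta Rn$ by (15) and (17). Since $\sum_{\ell\ge0}b^{2\ell}\le C/\theta$, (F1) yields

$$\mathbb P(\Omega_{k-1}\cap\{F_k>n\})\le2e^{-cn/R},$$

with $c$ independent of $C_0$. There are at most $2N^2$ functionals and $K+1$ times. For large $C_0$, a union bound gives $\mathbb P(\Omega_K^c)\le\delta/3$. ∎

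*Proof of Proposition 5.2.* If $j$ enters the exceptional set at time $k$, then $\sum_{\ell\le k}(1+\theta\ell)^{-1}\log G_{\ell,j}>\kappa$. Hence

$$\kappa|J_K|\le\sum_{k\le K}\frac1{1+\theta k}\sum_{j\notin J_{k-1}}\log G_{k,j},\qquad\sum_{k\le K}\frac1{1+\theta k}\le\frac{C\log K}\theta.\tag{20}$$

We distinguish which entry attains the maximum in $G=G_{k,j}$, and drop the indices $k,j$ where possible.

**First entry.** In this case $\log G\le\nu\phi(\hat z)$. For $\nu>1/2$, this follows from $\log(1+t^2)\le\phi(t)$. For $\nu\le1/2$, we have $R=1$, so $\hat z^2\le G^2=1+\nu\hat z^2$. Then $\hat z^2\le2$ and $\log G\le\nu\hat z^2=\nu\phi(\hat z)$.

**Second entry.** In this case $\sum_i|\hat y^i/G|^\beta\ge R^\beta$. Together with (18) for $i=0$, the two cases give, on $\Omega_k$,

$$\sum_{j\notin J_{k-1}}\log G_{k,j}\le2\nu n+D_k,\qquad D_k:=R^{-\beta}\sum_{j\notin J_{k-1}}\sum_i\Big|\frac{\hat y^i_{k,j}}{G_{k,j}}\Big|^\beta\log G_{k,j}.$$

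We bound $D_k$ by the decrease of $U_k=R^{-\beta}\sum_{j\notin J_{k-1}}\sum_i|\hat y^i_{k,j}|^\beta$. For $j\notin J_k$, Lemma 5.3(a) and Young's inequality give

$$\mathbb E\big[|\hat y^i_{k+1,j}|^\beta\mid\mathcal F_k\big]\le\Big|\frac{\hat y^i}G\Big|^\beta\Big(1+\frac\nu2\hat z^2\Big)+C\nu(\theta/\nu)^{\beta/2}\phi(\hat z).$$

Coordinates in $J_k\setminus J_{k-1}$ do not contribute to $U_{k+1}$. Moreover,

$$G^\beta\ge G^2\ge1+\frac\nu2\hat z^2+\log G,\qquad NR^{-\beta}(\theta/\nu)^{\beta/2}=\delta.$$

Summing over $i$ and $j$, we obtain

$$D_k\le U_k-\mathbb E[U_{k+1}\mid\mathcal F_k]+C\delta\nu n\qquad\text{on }\Omega_k.$$

With $u_k=\mathbb E[U_k1_{\Omega_{k-1}}]$, this implies $\mathbb E[D_k1_{\Omega_k}]\le u_k-u_{k+1}+C\delta\nu n$. Also,

$$u_0\le CNR^{-\beta}d\,(n/d)^{\beta/2}=C\delta d\,(n_1/d)^{\beta/2}\le C\delta n_1.$$

The factors $(1+\theta k)^{-1}$ decrease, so summation by parts gives

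$$\mathbb E\sum_{k\le K}\frac{D_k1_{\Omega_k}}{1+\theta k}\le C\delta n_1\log K.$$

Markov's inequality and (20) complete the proof. ∎

## 6 Consensus-based optimization descends above the threshold

**From outliers to descent.** We first describe the idea. After $\mu^{-1}\log d$ steps, a given coordinate of a given particle has size about $d$ with probability $d^{-p+o(1)}$. With $d^{p+\varepsilon}$ particles, every coordinate has many such outliers. The objective (10) favors them equally, and their average lies on the diagonal. The proof must control the feedback of the consensus point. It does so by showing that the consensus point barely moves during the first half of the run, and that later movements have too little time to create outliers of their own.

Let $A^i_k=a\mathbf 1+s\xi^i_k$. Solving (12) gives

$$Y^i_k=\sum_{\ell=0}^kW^i_{\ell,k}\odot b_\ell,\qquad W^i_{\ell,k}=\xi^i_\ell\odot A^i_{\ell+1}\odot\dots\odot A^i_k,\tag{21}$$

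where $b_0=\mathbf 1$ and $b_\ell=-se_{\ell-1}$ for $\ell\ge1$. The arrays $(W^i_{\ell,k,j})_{\ell,k}$ are i.i.d. over $(i,j)$. At time $k$, we call $\ell$ *young* if $k-\ell\le K/2$, and *old* otherwise. Put

$$\omega=e^{-\alpha\mathcal E}\le1,\qquad\pi=e^{-\alpha}=d^{1-p-\eta},\qquad I=\Big[-\frac1{\log d},\,2+\frac1{\log d}\Big],\qquad Z_k(v)=\mathbb E\,\omega(v\mathbf 1+W^1_{0,k}).$$

In this section $d$ is large, and constants may depend on $a,s,\varepsilon,h$. The symbols $\lesssim$ and $\widetilde O$ hide factors $C\log^Cd$, uniformly in all indices.

**Lemma 6.1 (Outliers).** *There is $c_0\in(0,1/5)$, depending only on $a$ and $s$, such that the following holds for $W=W^1_{\ell,k}$ and $0\le\ell\le k\le K$.*

*(a) If $\ell$ is young, then $\mathbb P(\|W\|_2>d^{1-c_0})\le d^{1-p-c_0}$.*

*(b) For each fixed $t>0$,*

$$\mathbb E\big[d^{-1}\|W\|_1\,1_{\{\|W\|_1>d^{1+t}\}}\big]\le d^{1-p-t},\qquad\mathbb P(\|W\|_2>d^{1+t})\le d^{1-p-2t}.$$

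*(c) For each fixed $\eta>0$ and uniformly in $v\in I$, we have $Z_k(v)\ge c\pi$ and $Z_K(v)\ge d^{1-p-o(1)}$.*

### 6.1 Proof of Theorem 3.3

Set $t=\min\{c_0,\varepsilon\}/8$ and $\eta=t/4$. Let $t_k=3t$ for $k\le K/2$, and $t_k=t$ otherwise.

**Regular particles.** Call particle $i$ *regular* at time $k$ if $\|W^i_{\ell,k}\|_2\le d^{1-c_0}$ for all young $\ell$ and $\|W^i_{\ell,k}\|_2\le d^{1+t}$ for all old $\ell$. Let $\chi^i_k$ be the indicator of this event. There are no old indices when $k\le K/2$, so Lemma 6.1 gives $\mathbb P(\chi^i_k=0)\lesssim d^{1-p-2t_k}$.

For $v\in I$, put $\tilde\omega^i_k(v)=\omega(v\mathbf 1+W^i_{0,k})$. We omit the particle index inside averages. Both $\chi_k$ and $\tilde\omega_k(v)$ are invariant under permutations of the coordinates. In the following expectations, we may therefore replace $|W_{\ell,k,j}|$ by $d^{-1}\|W_{\ell,k}\|_1$. Splitting this quantity at $d^{t_k}$ and $d^\eta$, respectively, Lemma 6.1(b) and (c) give

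$$\mathbb E\Big[(1-\chi_k)\Big(1+\sum_\ell|W_{\ell,k,j}|\Big)\Big]\lesssim d^{\eta-t_k}\pi,\qquad\mathbb E\big[\tilde\omega_k(v)|W_{\ell,k,j}|\big]\lesssim d^\eta Z_k(v).\tag{22}$$

By the same symmetry,

$$\Theta_{\ell,k}(v):=\frac{\mathbb E[\chi_k\tilde\omega_k(v)W_{\ell,k,j}]}{Z_k(v)}=\frac{\mathbb E[\chi_k\tilde\omega_k(v)\overline W_{\ell,k}]}{Z_k(v)}$$

does not depend on $j$. By (F4), $|\overline W_{\ell,k}|\le d^{-1}\|W_{\ell,k}\|_2\log d$ outside an event of probability at most $2e^{-(\log^2d)/2}$. Consequently,

$$|\Theta_{\ell,k}(v)|\lesssim d^\eta\ \text{ for all }\ell,\qquad|\Theta_{\ell,k}(v)|\lesssim d^{-c_0}\ \text{ for young }\ell.\tag{23}$$

**A likely event.** Write $\mathbb E_N$ for the average over the particles. With probability $1-o(1)$, the following three statements hold for all $i,j$, all $\ell\le k\le K$, and all $v\in I\cap d^{-1}\mathbb Z$.

(E1) $|\langle W^i_{\ell,k},b_\ell\rangle|\le\|W^i_{\ell,k}\|_2\|b_\ell\|_\infty\log d$.

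(E2) $\sum_\ell\mathbb E_N\|W_{\ell,k}\|_2\le d^{3/4}$.

(E3) $|\mathbb E_NS-\mathbb ES|\le d^{-3t}(\mathbb E|S|+\pi)$ whenever $S$ is one of

$$\chi_k\tilde\omega_k(v),\quad\chi_k\tilde\omega_k(v)W_{\ell,k,j},\quad\chi_k\tilde\omega_k(v)|W_{\ell,k,j}|,\quad(1-\chi_k)\min\Big\{1+\sum_\ell|W_{\ell,k,j}|,\ d^{1+t}\Big\}.$$

For (E1), apply (F4) to the signs of $\xi^i_\ell$. They are independent of $b_\ell$, of the absolute values of $\xi^i_\ell$, and of the later noise. Statement (E2) follows from Markov's inequality and $\mathbb E\|W_{\ell,k}\|_2\le\sqrt d$.

For (E3), note that $|S|\le d^{1+t}$. By (F5), outside an event of probability $2e^{-\log^2d}$, the deviation is at most

$$d^{-3t}\mathbb E|S|+3d^{1+4t}(\log^2d)/N.$$

The last term is at most $d^{-3t}\pi$ because $N\ge d^{p+8t}$. Both (E1) and (E3) involve only polynomially many events, so a union bound applies. From now on we assume (E1)–(E3).

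**The induction.** We prove that, for all $k\le K$,

$$\|e_k-\bar e_k\mathbf 1\|_\infty\le d^{-\eta},\qquad\operatorname{dist}(\bar x_k,[0,2])\le(k+1)d^{-1/5},\qquad\|e_k\|_\infty\le d^{-2t}\ \text{ if }k\le K/2.\tag{24}$$

Assume (24) at all times before $k$. For $\ell\le k$, the number $\bar m_\ell$ is a convex combination of $0,\bar x_0,\dots,\bar x_{\ell-1}$, so $\operatorname{dist}(\bar m_\ell,[0,2])\le\ell d^{-1/5}$. Together with (12), this gives

$$\|b_\ell\|_\infty\le3\quad(\ell\le k),\qquad\|m_k-\bar m_k\mathbf 1\|_\infty\le Kd^{-\eta},\qquad\|m_k\|_\infty\le3.$$

If $\ell\ge1$ is old, then $\ell-1\le K/2$, and hence $\|b_\ell\|_\infty\le d^{-2t}$. Choose $v\in I\cap d^{-1}\mathbb Z$ with $|v-\bar m_k|\le1/d$, and omit the argument $v$ below.

**Comparison of the weights.** Let $\|x\|_*=|\bar x|+\|x\|_2/d$. For a regular particle, (21) and (E1) give

$$\|X^i_k-(v\mathbf 1+W^i_{0,k})\|_*\lesssim d^{-1/2}+d^{-c_0}+1_{\{k>K/2\}}\,d^{t}d^{-2t}\lesssim d^{-t_k}.$$

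A nonnegative function with an $L$-Lipschitz derivative satisfies $(h')^2\le2Lh$, so $\sqrt h$ is Lipschitz. Thus $\sqrt{\mathcal E}$ is $C$-Lipschitz with respect to $\|\cdot\|_*$.

If $\mathcal E(v\mathbf 1+W^i_{0,k})\le\log^2d$, the values of $\alpha\mathcal E$ at the two points therefore differ by $\widetilde O(d^{-t_k})$. Otherwise both values of $\omega$ are at most $e^{-\log^2d}$. In either case,

$$|\omega(X^i_k)-\tilde\omega^i_k|\lesssim d^{-t_k}\tilde\omega^i_k+e^{-\log^2d}\qquad\text{if }\chi^i_k=1.\tag{25}$$

For the remaining particles we use the second term of (10), which gives $\omega(x)|x_j-1|\le d\log d$ for all $x$. With (21), this implies

$$\omega(X^i_k)(1+|Y^i_{k,j}|)\le3\min\Big\{1+\sum_\ell|W^i_{\ell,k,j}|,\ d^{1+t}\Big\}.\tag{26}$$

**The new consensus point.** Combining (22), (25), (26) and (E3) with $Z_k\ge c\pi$, we obtain

$$\begin{aligned}\mathbb E_N\big[(1-\chi_k)\,\omega(X_k)(1+|Y_{k,j}|)\big]&\lesssim d^{\eta-t_k}Z_k,\\ \mathbb E_N\,\omega(X_k)&=Z_k\big(1+\widetilde O(d^{\eta-t_k})\big),\\ \mathbb E_N\big[\chi_k\,\omega(X_k)W_{\ell,k,j}\big]&=Z_k\big(\Theta_{\ell,k}+\widetilde O(d^{\eta-t_k})\big).\end{aligned}\tag{27}$$

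Since $e_k=\mathbb E_N[\omega(X_k)Y_k]/\mathbb E_N\omega(X_k)$, equations (21), (23) and (27) yield

$$e_{k,j}=\sum_{\ell\le k}\Theta_{\ell,k}b_{\ell,j}+\widetilde O(d^{2\eta-t_k})=\Theta_{0,k}+\widetilde O(d^{2\eta-t_k}).$$

Indeed, young terms are $\widetilde O(d^{-c_0})$. Old terms with $\ell\ge1$ are $\widetilde O(d^{\eta-2t})$ and occur only when $t_k=t$.

As $\Theta_{0,k}$ does not depend on $j$ and $2\eta-t=-2\eta$, the first claim in (24) follows. If $k\le K/2$, then $\ell=0$ is young as well, so $\|e_k\|_\infty\lesssim d^{-5t/2}$. This gives the third claim.

For the second claim, note that $\bar X^i_k\notin[0,2]$ implies $\omega(X^i_k)\le\pi$, and hence $w^i_k\le C/N$ by (27). By convexity of the distance, (E1) and (E2),

$$\operatorname{dist}(\bar x_k,[0,2])\le\operatorname{dist}(\bar m_k,[0,2])+C\,\mathbb E_N|\bar Y_k|\le kd^{-1/5}+Cd^{-1/4}\log d.$$

This closes the induction. In particular, $\|x_k-\bar x_k\mathbf 1\|_\infty\le(K+1)d^{-\eta}=o(1)$ for all $k\le K$.

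**Concluding step.** Fix $y>0$ with $(p-1+\eta)h(y)>p-1$. By (27) and Lemma 6.1(c), $\mathbb E_N\omega(X_K)\ge d^{1-p-o(1)}$. Every particle with $|\bar X^i_K-1|>y$ therefore has weight at most $d^{-c}/N$, where $c>0$ depends on $y$. It follows that

$$|\bar x_K-1|\le y+d^{-c}\,\mathbb E_N|\bar X_K-1|=y+o(1).$$

Letting $y$ decrease to $h^{-1}\big((p-1)/(p-1+\eta)\big)$ proves the theorem. ∎

### 6.2 Technical details on the outliers

*Proof of Lemma 6.1.* The coordinates of $W$ are independent and centered, with $\mathbb E|W_j|^\beta=\mathbb E|\xi|^\beta M(\beta)^{k-\ell}$. In particular, $\mathbb EW_j^2\le1$, and $\mathbb E|W_j|^3\le C$ because $p>3$.

Split $W=W^<+W^>$, where $W^>$ contains the coordinates of modulus greater than $\sqrt d$. From $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\|W^<\|_1/\sqrt d)\le e^{2\sqrt d}$. Outside an event of probability at most $e^{-\sqrt d}$, we thus have

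$$\|W^<\|_1\le3d,\qquad\|W^<\|_2\le\sqrt3\,d^{3/4}.\tag{28}$$

Moreover, $\mathbb E\|W^>\|_1\le\mathbb E|W_1|^3\le C$. Hence (F3) gives, for $\beta\ge1$,

$$\mathbb E\|W^>\|_1^\beta\le C_\beta\big(dM(\beta)^{k-\ell}+1\big).\tag{29}$$

(a) Choose $\beta>p$ so close to $p$ that $\log M(\beta)\le\frac32\mu(\beta-p)$. For young $\ell$, we then have $M(\beta)^{k-\ell}\le Cd^{3(\beta-p)/4}$. By (29),

$$\mathbb P\big(\|W^>\|_1>d^{1-c_0}/2\big)\le Cd^{\,1-p-(\beta-p)/4+\beta c_0}.$$

Together with (28), this proves (a) for small $c_0$.

(b) The event on which (28) fails contributes at most $e^{-\sqrt d/2}$ to the expectation, by the Cauchy–Schwarz inequality. On its complement, $\|W\|_1>d^{1+t}$ implies $\|W\|_1\le2\|W^>\|_1$. By (29) with $\beta=p$, the remaining contribution is at most

$$Cd^{-1}d^{(1+t)(1-p)}\,\mathbb E\|W^>\|_1^p\le Cd^{1-p-2t}.$$

This proves the first bound. The second follows from it and $\|W\|_2\le\|W\|_1$.

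(c) Take $\ell=0$. With probability at least $1/2$, both $\|W\|_2$ and $|\sum_jW_j|$ are at most $2\sqrt d$. In that case $\mathcal E(v\mathbf 1+W)\le1+C/\log d$, which proves $Z_k(v)\ge c\pi$.

Now let $k=K$. Each $W_j$ has the law of $\xi\Pi$, where $\Pi$ is an independent product of $K$ copies of $A=a+s\xi$. By (4), weighting the law of $A$ by $|A|^p$ gives a probability measure. Under this measure, $\log|A|$ has mean $\mu$ and finite positive variance. Since $K\mu=\log d+O(1)$, the central limit theorem shows that the event

$$d\le|\Pi|\le d\,e^{\sqrt{\log d}}$$

has probability at least $c$ under the weighted product measure. Its original probability is therefore at least $cd^{-p}e^{-p\sqrt{\log d}}$. Given such a value of $\Pi$, the density of $\xi\Pi/d$ is at least $ce^{-\sqrt{\log d}}$ on $[-3,3]$.

It follows that each of the events

$$\Big\{\Big|v+\frac{W_j}d-1\Big|\le\frac1{\log d},\quad|W_j|>2\sqrt d,\quad\sum_{j'\ne j}W_{j'}^2\le4d,\quad\Big|\sum_{j'\ne j}W_{j'}\Big|\le2\sqrt d\Big\},\qquad j=1,\dots,d,$$

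has probability at least $d^{-p-o(1)}$, uniformly in $v\in I$. These events are disjoint. On each of them $\mathcal E(v\mathbf 1+W)\le C/\log^2d$, so $\omega(v\mathbf 1+W)\ge1/2$. Summing over $j$ gives $Z_K(v)\ge d^{1-p-o(1)}$. ∎

## 7 Conclusions

Under weak anisotropic noise and at a fixed step size, progress in a delocalized direction first becomes possible at $N=d^{p+o(1)}$ particles. Below this threshold, neither the objective nor the weights can prevent the consensus point from freezing in almost all coordinates. Any high-dimensional form of the comparison between CBO and GD must therefore allow a particle number whose exponent grows like $e/(\sigma^2\Delta t)$ as the noise is reduced.

Three questions remain open. First, the threshold is sharp over the class of all objectives and for the examples (10), but a particular function such as the squared distance may require many more particles. Second, we have not shown that the exponent $p_0/2$ in the bound for arbitrarily small steps is optimal. Third, our results do not cover noise stronger than A1 permits, which is often preferred in practice.

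## Appendix A. Introductory facts

**(F1) Gaussian concentration** [3, Chapters 2 and 5]. Let $\Delta$ be a centered $L$-Lipschitz function of a standard Gaussian vector. Then $\mathbb Ee^{t\Delta}\le e^{t^2L^2/2}$ for all real $t$. Consequently, the maximum of $n$ such variables has mean at most $L\sqrt{2\log n}$. If adapted variables $\Delta_\ell$ satisfy the same exponential bound conditionally on the past, with deterministic constants $L_\ell$, then

$$\mathbb P\Big(\Big|\sum_\ell\Delta_\ell\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_\ell L_\ell^2}\Big).$$

**(F2) Hypercontractivity** [17]. For $\beta\ge2$ and real $a,s$,

$$\mathbb E|a+s\xi|^\beta\le\big(a^2+(\beta-1)s^2\big)^{\beta/2}.$$

**(F3) Rosenthal's inequality** [21]. For independent $S_j\ge0$ and $\beta\ge1$,

$$\mathbb E\Big(\sum_jS_j\Big)^\beta\le C_\beta\Big(\sum_j\mathbb ES_j^\beta+\Big(\sum_j\mathbb ES_j\Big)^\beta\Big).$$

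**(F4) Hoeffding's inequality** [3, Chapter 2]. For independent uniform signs $\epsilon_j$ and $y\in\mathbb R^d$,

$$\mathbb P\Big(\Big|\sum_j\epsilon_jy_j\Big|>x\|y\|_2\Big)\le2e^{-x^2/2}.$$

**(F5) Bernstein's inequality** [3, Chapter 2]. Let $S^1,\dots,S^N$ be i.i.d. copies of $S$ with $|S|\le b$. With probability at least $1-2e^{-x}$,

$$\Big|\frac1N\sum_iS^i-\mathbb ES\Big|\le\sqrt{\frac{2bx\,\mathbb E|S|}N}+\frac{2bx}N.$$
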